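# Compressed Motion Sensing with an Unperturbed Sensor and Uncertain Random Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of $s$ uniformly placed particles on a grid of side $d\to\infty$ from axis-parallel projections, taken before and after a random permutation of the cells. For a known uniform permutation, Dalitz, Petra and Schnörr guarantee uniqueness up to a sparsity $s_{\rm crit}$ for *some* perturbed sensor. Their guarantee for joint recovery of particles and motion holds for *some* transport cost, which may depend on the solution. We show that the unperturbed sensor gives uniqueness with high probability up to $1.15\,s_{\rm crit}$ in two dimensions and $1.03\,s_{\rm crit}$ in three. We then consider three-dimensional motion that is uniformly random within blocks and known only to resolution $r\le\sqrt d$. Here the joint linear program with an explicit Euclidean cost recovers both frames up to an explicit sparsity. For worst-case predictions, no estimator improves this sparsity by a positive power of $d$. For unknown motion within blocks of side about $d^{1/7}$, the critical exponent is $12/7$, against $3/2$ for a single frame.

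## 1 Introduction

**Overview, Motivation.** Let $\Omega=[d]^{\dim}$, $\dim\in\{2,3\}$, be a grid of $n=d^{\dim}$ cells. Let $A$ be the $0/1$ matrix that sums a vector along all axis-parallel lines, called *rays*. The signal $x$ is the indicator of a uniform $s$-subset $X\subset\Omega$. An independent random permutation $P$ moves it to $y=Px$, the indicator of $Y=P(X)$. We observe $Ax$ and $Ay$.

*Compressed motion sensing* (CMS) [5] offers two ways to use these data. If $P$ is known, one solves

$$Bz=Bx,\quad z\ge0,\qquad B=\begin{pmatrix}A\\AP\end{pmatrix}.\tag{1}$$

Otherwise one chooses a cost matrix $C$ and computes a transport plan by

$$\min_{D\ge0}\ \langle C,D\rangle\quad\text{subject to}\quad AD^\top\mathbf 1=Ax,\quad AD\mathbf 1=Ay.\tag{2}$$

The guarantees of [5] concern uniform $P$ and sparsities up to a value $s_{\rm crit}$, of order $d^{9/5}$ for $\dim=3$. By [5, Proposition 2], there is a perturbation of the nonzero entries of $A$ for which (1) has a unique solution with high probability. By [5, Corollary 1], there is then a cost $C$ for which (2) succeeds. The unperturbed sensor is supported there by experiments only. The cost is chosen after $x$ and $P$, so the guarantee does not cover a user who does not know the motion.

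To describe such a user, let $\dim=3$ and let $P$ be uniform among the permutations that preserve each block of side $R$. The model of [5] is $R=d$. A map $Q:\Omega\to\Omega$ is a *prediction of resolution $r$* if $\|Q(u)-P(u)\|_\infty\le r-1$ for all $u$. Thus $r=1$ means exact knowledge, and the identity has resolution $R$. We use the cost

$$C_{vu}=\|v-Q(u)\|_2.\tag{3}$$

For integers $r\mid R\mid d$ with $r\le\sqrt d$, put

$$s_1=\frac{d^{3/2}R^3}{r^{3/2}},\qquad s_2=\frac{d^{9/5}}{r^{3/5}},\qquad s_3=\frac{d^{7/4}}{(r-1)^{1/4}},\qquad s^*=\min\{s_1,s_2,s_3\},\tag{4}$$

with $s_3=\infty$ if $r=1$. Our **objectives** are the following statements, which hold with probability tending to one as $d\to\infty$ (w.h.p.).

1. For known uniform $P$ and $\dim\in\{2,3\}$, problem (1) has a unique solution up to a constant factor beyond $s_{\rm crit}$. This holds for $A$ and simultaneously for all its positive reweightings (Theorem 1, Corollary 1).
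2. In the three-dimensional block model, let $s\le s^*d^{-\varepsilon}$ with fixed $\varepsilon>0$. For every prediction of resolution $r$, problem (2) with cost (3) recovers $x$ and $y$ exactly, and all but a vanishing fraction of the correspondences (Theorem 2).
3. In the same model, if $s^*\ll s\le d^2$, there is a prediction of resolution $r$ with which every estimator fails to recover $(x,y)$ (Theorem 3).

In particular, the plain Euclidean cost used in the experiments of [5] can gain a power of $d$ over static tomography. On the other hand, for $R=d$, an uncertainty of one cell already lowers the exponent of exact recovery from $9/5$ to $7/4$.

**Related Work.** The closest work is [5], whose framework is developed further in the thesis [4]. It rests on the static average case analysis of [12].

The reduced CMS system resembles a random hypergraph with a planted perfect matching. For independent hyperedges, the recursion (7) below appears in [1]. Villani and Yang [14] prove that peeling achieves exact recovery in that model, and they give nearly matching information-theoretic bounds. In tomography, particles share rays and spurious cells are geometrically dependent, so these results do not apply directly. Our treatment of large stopping sets by a tree recursion, and of small ones by a union bound, follows a standard scheme from coding theory [13].

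Dynamic discrete tomography is studied from the viewpoint of worst-case complexity in [3]. Exact recovery of point sources with constant velocities is treated in [2,9], and an optimal transport method for partially known permutations is proposed in [11]. Experimental work has observed that ghost particles persist when the particles generating them move alike [6], which is the effect behind $s_1$. The obstruction behind $s_3$ is a thin version of the classical switching component [7,12]. We know of no earlier determination of the recovery exponent of (2) for a cost that does not encode the true motion.

**Terminology.** A *track* is a pair $(u,v)\in\Omega^2$. Its rays are those through $u$ in frame 1 and those through $v$ in frame 2. Rays of different frames count as different. The *particles* are the tracks $(u,P(u))$ with $u\in X$. A ray is *lit* if it belongs to a particle, and *crowded* if it belongs to at least two. We write $p=s/n$ and $\lambda=pd$.

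## 2 Recovery Guarantees for the Unperturbed Sensor

This section addresses objective 1. Let $P$ be uniform, let $k=2\dim$, and identify a cell $u$ with the track $(u,P(u))$. Define

$$c_k=\min_{\mu>0}\frac{\mu}{(1-e^{-\mu})^{(k-1)^2}}.\tag{5}$$

A nonempty set $N\subset X$ is a *stopping set* if some $G\subset\Omega\setminus N$ uses exactly the same rays as $N$. In the next three lemmas we assume

$$d\lambda^{k-1}\to c\in(0,c_k).\tag{6}$$

Thus $s\asymp d^{2/3}$ for $\dim=2$ and $s\asymp d^{9/5}$ for $\dim=3$. A *ghost* of a frame is an unoccupied cell whose rays in that frame are all lit. Put $\nu=d\lambda^{\dim-1}$.

**Lemma 1.** *W.h.p. the following hold in both frames.*

(a) *Every lit ray contains $(1+o(1))\nu$ ghosts, of which $o(\nu)$ lie on another ray that is crowded.*

(b) *In each direction, $(1+o(1))s$ rays are lit and $o(s)$ are crowded.*

(c) *If $\dim=3$, then for any two axes and all $S,T\subset[d]$, the number of particles with these two coordinates in $S\times T$ is $O(\lambda|S||T|+(|S|+|T|)\log d)$.*

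*Proof.* Both $X$ and $Y$ are uniform $s$-sets.

(a) First occupy cells independently with probability $p$. Along a fixed ray, the events "this cell is empty and its other rays are lit" depend on disjoint hyperplanes. They are therefore independent, each with probability $(1+o(1))\lambda^{\dim-1}$. Requiring one of these other rays to be crowded reduces the probability to $O(\lambda^{\dim})$. Since $\nu$ grows like a power of $d$, Chernoff's bound gives a superpolynomially small failure probability. This survives a union bound over rays and conditioning on $s$ occupied cells.

(b) The expected number of pairs of particles sharing a ray is $O(s\lambda)=o(s)$.

(c) The count $Z$ is hypergeometric with mean $\lambda|S||T|$, so $\Pr[Z\ge t]\le e^{-t}$ for $t\ge7\,\mathbb EZ$ [10, Chapter 2]. Take $t=7\,\mathbb EZ+3(|S|+|T|)\log d$ and sum over nonempty $S,T$. □

**Lemma 2.** *The union of all stopping sets has expected size $o(s)$.*

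*Proof.* Condition on particles satisfying Lemma 1. Each frame has $(1+o(1))s\nu=(1+o(1))n\lambda^{\dim}$ ghosts, a vanishing fraction of them on crowded rays. The rest of $P$ is a uniform bijection $\Omega\setminus X\to\Omega\setminus Y$. Call $(u,P(u))$ a *ghost track* if both ends are ghosts.

Explore a fixed number of generations from a uniformly chosen particle. At each particle, examine the $k-1$ rays other than the one through which it was reached. At the root, omit any one ray. To examine a ray, reveal $P$ or $P^{-1}$ on its ghosts. From each ghost track found, pass to the particles on its other $k-1$ rays.

After boundedly many steps, $O(\nu)$ values of $P$ are exposed, and only $O(1)$ ghosts of the next ray are involved. The number of new ghost tracks on that ray is hypergeometric, with vanishing success fraction and mean $(1+o(1))\nu\lambda^{\dim}\to c$. It is thus asymptotically Poisson with mean $c$.

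One end of such a track is uniform among the unexposed ghosts of the ray. The other is uniform among the unexposed ghosts of the opposite frame. Distinct rays share at most one cell. Hence, by Lemma 1, w.h.p. the other $k-1$ rays of the track are uncrowded and lead to distinct particles not met before.

We also need the remaining rays of these particles to be uncrowded. Call a particle *bad* if it has a crowded ray. There are $o(s)$ bad particles. Consider the exploration paths described above, on which all connecting rays are uncrowded, and count them backwards from their last particle. Each step offers $O(\nu\cdot n\lambda^{\dim})=O(n)$ pairs of ghosts, and $i$ distinct prescribed pairs are all ghost tracks with probability $O(n^{-i})$. So the expected number of such paths of bounded length ending at a bad particle is $o(s)$. W.h.p. the random root starts none of them. The exploration therefore converges to a Poisson branching process in which all rays are uncrowded.

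Suppose that the root lies in a stopping set $N$, with associated set $G$. Every examined ray of a particle in $N$ carries a track of $G$, which must be a ghost track. All $k-1$ children of this track lie in $N$. In the branching process, this requirement can be met for $j$ generations with probability $q_j$, where

$$q_0=1,\qquad q_{j+1}=\big(1-\exp(-cq_j^{k-1})\big)^{k-1}.\tag{7}$$

The sequence decreases to a fixed point $q$. If $q>0$, then $\mu=cq^{k-1}$ satisfies $c=\mu(1-e^{-\mu})^{-(k-1)^2}\ge c_k$, contrary to (6). So $q_j\to0$. The root lies in a stopping set with probability at most $q_j+o(1)$ for every $j$, which proves the claim. □

For $N\subset X$, let $L_t(N)$ be the set of cells of frame $t$ all of whose rays belong to particles of $N$.

**Lemma 3.** *There is a constant $\kappa$ such that w.h.p. every nonempty $N\subset X$, of size $m=\alpha s$, has the following properties.*

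(a) *$N$ uses at least $0.7m$ rays in one of the $k$ families of parallel rays.*

(b) *$|L_1(N)|\,|L_2(N)|/n\le\kappa m\alpha^{1.44}$.*

*Proof.* (a) A particle has $k$ coordinates. For a set of $j\le11$ particles, let $a$ be the number of distinct values of a coordinate, summed over all $k$ coordinates. The expected number of sets with given $j$ and $a$ is $O(s^jd^{a-kj})$. So w.h.p. all such sets satisfy

$$kj-a\le\tfrac23j\quad(\dim=2),\qquad kj-a\le\tfrac95j\quad(\dim=3).$$

In both cases $a\ge0.7kj$.

Join two particles if they share a ray. A connected set has $kj-a\ge(\dim-1)(j-1)$, which excludes $j=11$. Thus all components of $N$ have at most ten particles. Within a frame, the number of rays used in one direction is at least the number of values of the cyclically next coordinate. A component of size $j$ therefore uses at least $a\ge0.7kj$ rays. Summing over the components proves (a).

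(b) For $\dim=2$ we have $|L_t(N)|\le m^2$ and $m^4/n=O(m\alpha^3)$.

Let $\dim=3$ and $\beta=\alpha^{0.22}$. Since $\alpha\ge1/s$, we have $1/\beta=O(d^{0.396})$. Also $d\lambda\asymp d^{0.8}$ and $\nu\asymp d^{0.6}$, so for large $d$

$$\alpha\le\beta^3,\qquad \log d\le\beta^2d\lambda,\qquad\log d\le\beta\nu.\tag{8}$$

Call a coordinate plane of frame $t$ *heavy* if it contains more than $\beta d\lambda$ particles of $N$.

Consider a non-heavy plane with $m'$ particles of $N$. A cell of $L_t(N)$ in this plane has its two free coordinates in fixed sets of size at most $m'$, and its ray orthogonal to the plane is lit. By Lemma 1(c), there are $O(\lambda m'^2+m'\log d)=O(m'\beta\nu)$ such cells. All non-heavy planes together contribute $O(m\beta\nu)$.

Each axis has at most $h=m/(\beta d\lambda)$ heavy planes. The remaining cells lie on lit rays in which two heavy planes meet. By Lemma 1(c) and (8), the number of these rays is

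$$O(\lambda h^2+h\log d)=O\Big(\frac{m\alpha}{\beta^2}+\frac{m\log d}{\beta d\lambda}\Big)=O(m\beta).$$

Each contains $O(\nu)$ ghosts and $O(\log d)$ occupied cells. Hence $|L_t(N)|=O(m\beta\nu)$. Since $s\nu^2/n=d\lambda^5=O(1)$, claim (b) follows. □

**Theorem 1.** *Let $\dim\in\{2,3\}$, let $P$ be uniform, and suppose that $d\lambda^{k-1}\le c$ for a fixed $c<c_k$. Then w.h.p. the following holds simultaneously for all nonnegative matrices $\tilde A$ with the zero pattern of $A$, including $A$ itself, and all $x'\ge0$ supported in $X$:*

$$\{z\ge0:\ \tilde Az=\tilde Ax',\ \tilde APz=\tilde APx'\}=\{x'\}.$$

*Proof.* If $z\ne x'$ is a solution, every ray that meets the support of $z-x'$ meets both its negative and its positive part. The negative part is then a stopping set. So it suffices to exclude stopping sets. Their existence is monotone in $X$, and we may assume (6). For any fixed $\eta>0$, Lemma 2 excludes those of size above $\eta s$.

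Label the particles in random order. Fix $m=\alpha s\le\eta s$ labels and condition on the corresponding particles $N$ only. This determines whether $N$ satisfies (a) and (b) of Lemma 3, and it leaves $P$ uniform on the other $n-m$ cells.

If $N$ satisfies both and is a stopping set, then $P$ maps at least $g=\lceil0.7m\rceil$ cells of $L_1(N)\setminus N$ into $L_2(N)$. For small $\eta$, this has probability at most

$$\binom{|L_1(N)|}{g}\Big(\frac{|L_2(N)|}{n-m}\Big)^g\le(\kappa'\alpha^{1.44})^{0.7m}.$$

There are at most $(e/\alpha)^m$ choices of labels. The total probability is therefore at most

$$\sum_{1\le m\le\eta s}\big(\kappa''(m/s)^{0.008}\big)^m,$$

where $\kappa',\kappa''$ are constants. If $\kappa''\eta^{0.008}\le1/2$, the sum tends to zero by dominated convergence. □

**Corollary 1.** *For uniform $P$, the conclusion of Theorem 1 holds for $s\le1.15\,s_{\rm crit}$ if $\dim=2$, and for $s\le1.03\,s_{\rm crit}$ if $\dim=3$. In this range, w.h.p. the true plan is the unique minimizer of (2) with cost (3) and $Q=P$.*

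*Proof.* In [5], $s_{\rm crit}$ solves $m_s=n_s$, where

$$m_s=kd^{\dim-1}\big(1-(1-d^{1-\dim})^s\big),$$

$$n_s=n\Big(1-\big(1-\tfrac1n\big)^s\Big)+n\sum_{j=0}^k(-1)^j\binom kj\Big(1-\frac{j(d-1)+1}{n}\Big)^s.$$

The last sum is the probability that $s$ independent uniform cells avoid one given cell and hit each of $k$ disjoint sets of $d-1$ other cells. For $s\to\infty$ and $\lambda\to0$, it follows that $m_s\sim ks$ and $n_s\sim s(1+d\lambda^{k-1})$. Thus $d\lambda^{k-1}\to k-1$ at $s=s_{\rm crit}$.

The minimizer in (5) solves $e^\mu-1=(k-1)^2\mu$. It lies in $(3.47,3.48)$ for $k=4$ and in $(4.79,4.80)$ for $k=6$. Hence

$$c_4>\frac{3.47}{(1-e^{-3.48})^9}>4.59>3\cdot1.15^3,\qquad c_6>\frac{4.79}{(1-e^{-4.80})^{25}}>5.88>5\cdot1.03^5.$$

Finally, for $Q=P$ the feasible plans of zero cost correspond exactly to the solutions of (1). □

## 3 Joint Reconstruction under Uncertain Motion

We turn to objective 2. From now on $\dim=3$, $r\mid R\mid d$ and $r\le\sqrt d$, where $r$ and $R$ may depend on $d$. The permutation $P$ is uniform among those preserving each of the $(d/R)^3$ blocks. Distances are measured in the maximum norm.

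**Candidate Tracks.** Fix $\varepsilon>0$ and assume

$$s\le d^{-\varepsilon}\min\{s_1,s_2\},\qquad s/s_3\to0.\tag{9}$$

Put $\Lambda=\max\{\lambda,R^{-2}\}$ and

$$\gamma=d\lambda^2r^3\Lambda^3=\max\{(s/s_1)^2,(s/s_2)^5\}.$$

From (9) and $r\le\min\{R,\sqrt d\}$ we obtain

$$\gamma\le d^{-\varepsilon},\qquad r^3p\le r\lambda\le d^{-\varepsilon},\qquad r\Lambda\le1.\tag{10}$$

Fix a constant $K\ge1$ and let $\rho=K(r-1)$. A *candidate* is a track $(u,v)$ with six lit rays and $\|v-P(u)\|_\infty\le\rho$. Every particle is a candidate. Join two candidates if they share a ray, and call the connected components *clusters*. Implied constants below may depend on $\varepsilon$ and $K$.

A *record* is a list of $j$ statements "$P(u)=v$", with distinct $u$ and with $v$ in the block of $u$. Some number $i$ of them also assert "$u\in X$". The *weight* of the record is $p^iR^{-3j}$. Since $b(b-1)\cdots(b-l+1)\ge(b/e)^l$ for $l\le b$,

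$$\Pr[\text{the record is true}]\le e^j\,p^iR^{-3j}.\tag{11}$$

**Lemma 4.** *Assume (9) and let $M=5\lceil3/\varepsilon\rceil$. For every fixed $K$, w.h.p. each cluster contains at most $M$ particles.*

*Proof.* We grow a true record inside a cluster, starting from one particle. The possible starting records have total weight $s$. Recorded particles and their rays are *old*, and all others are *new*. While the cluster contains a new particle, we take one of two steps.

(i) If a new particle has an old ray, record it.

(ii) Otherwise, by connectedness, some candidate $(u,v)$ has both old and new rays. For each new ray, choose a particle on it. If a new particle occupies an end of the candidate, use it for all three rays of that end. Record the chosen particles, and record $P(u)$ if it is still unrecorded.

Each step adds at most five particles. After each step, every $u$ with $P(u)$ recorded has three old rays in frame 1. We show that, for any record of bounded length, the possible additions have total weight $O(d^{-\varepsilon})$.

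The possible particles with one prescribed end have total weight $p$. Those with one prescribed ray have total weight $\lambda$. Those with a prescribed ray in each frame have total weight at most $dR\cdot pR^{-3}=\lambda R^{-2}$. In particular, step (i) has weight $O(\lambda)$.

In step (ii), let $w$ be an end with the larger number $j\ge1$ of old rays. The other end $w'$ has $j'\le\min\{j,2\}$ old rays. No new particle occupies $w$, so the particles chosen for its new rays are distinct. There are $O(d)$ choices of $w$ if $j=1$, and $O(1)$ otherwise. Choosing $w$ and these particles has weight $O(F_j)$, where

$$F_1=d\lambda^2,\qquad F_2=\lambda,\qquad F_3=1.$$

*Case A: no new particle occupies $w'$.* Each new ray of $w'$ has either a particle of its own, with factor $\lambda$, or one already chosen at $w$, with additional factor at most $R^{-2}$. So it contributes $O(\Lambda)$, and $O(\lambda)$ if $j=3$.

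If $P(u)$ is unrecorded, there are $O(R^3)$, $O(R)$, $O(1)$ choices of $w'$ for $j'=0,1,2$, respectively. The statement on $P(u)$ then has total weight $O(r^3/R^3)$. If $P(u)$ is recorded, then $w=u$ and $j=3$, and there are $O(r^3)$, $O(r)$, $O(1)$ choices of $w'$. By (10), the total weights are, up to constants,

$$\begin{aligned}
j=1:&\quad d\lambda^2(r/R)^3(R^3\Lambda^3+R\Lambda^2)\le2\gamma,\\
j=2:&\quad \lambda(r^3\Lambda^3+r\Lambda^2+\Lambda)\le3\lambda,\\
j=3:&\quad r^3\lambda^3+r\lambda^2+\lambda\le3r\lambda.
\end{aligned}$$

*Case B: a new particle $\pi$ occupies $w'$ and is not chosen at $w$.* If $w=v$, then $\pi$ ends within distance $\rho$ of $v$. If $w=u$, then $\pi$ ends within distance $\rho$ of $P(u)$, and the statement on $P(u)$, if new, has total weight at most one. Either way the weight is

$$O(F_jr^3p)=O(r^3\lambda^3+r^3p).$$

*Case C: a new particle $\pi$ occupies $w'$ and is also chosen for a ray $\ell$ of $w$.* Here $j\le2$. If $w=v$, then $\pi$ ends on $\ell$ within distance $\rho$ of $v$, which has weight $O(rp)$. If $w=u$, then $\pi$ starts on $\ell$ within distance $O(R)$ of $u$, and $P(u)$ is unrecorded. This has weight $O(Rp\cdot r^3/R^3)=O(rp)$. This factor replaces one factor $\lambda$ in $F_j$, giving

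$$O(F_jrp/\lambda)=O(r\lambda^2+rp).$$

All these weights are $O(d^{-\varepsilon})$. A cluster with more than $M$ particles permits $J=\lceil3/\varepsilon\rceil$ steps. By (11), such a cluster exists with probability $O(sd^{-\varepsilon J})=O(1/d)$. □

A cluster with at most $M$ particles has at most $6M$ rays and $M^6$ candidates. Let $\mathcal S$ be the set of feasible plans of (2) that are supported on candidates. It contains the true plan $D^*$. Different clusters have disjoint rays, so $\mathcal S$ is a product over the clusters.

**Lemma 5.** *Assume (9). For every fixed $K$, w.h.p. all $D\in\mathcal S$ satisfy $D^\top\mathbf 1=x$ and $D\mathbf 1=y$.*

*Proof.* Assume the conclusion of Lemma 4 and let $D$ be a counterexample. By the product structure, we may suppose that $D=D^*$ outside one cluster. The vectors $h^1=D^\top\mathbf 1-x$ and $h^2=D\mathbf 1-y$ lie in $\ker A$ and have supports of bounded size.

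Call the elements of the disjoint union of these supports *points*. A point is positive or negative according to the sign of $h^t$. Negative points are occupied cells.

*Groups.* Give a frame-1 point $u$ the location $P(u)$, and a frame-2 point $v$ the location $v$. We have

$$h^2-Ph^1=\sum_{u,v}D_{vu}(e_v-e_{P(u)}).$$

Form a graph on $\Omega$ with an edge $\{v,P(u)\}$ for each candidate $(u,v)$ of the cluster. Its components have diameter at most $\rho'=M^6\rho$, and $h^2-Ph^1$ sums to zero on each. Partition the points into *groups* according to the component of their location. In each group, $h^1$ and $h^2$ have equal sums. In particular, each group has at least two points.

Negative points $u$ of frame 1 and $v$ of frame 2 are *twins* if $v=P(u)$. The other negative points are *singles*. Suppose there are $m$ twin pairs, $m_t$ singles in frame $t$, and $b$ positive points in frame 1.

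A *configuration* specifies the points, their signs, the groups and the twins. A given configuration occurs with probability

$$O\big(p^{m+m_1+m_2}\,R^{-3m}\,(r/R)^{3(m_1+b)/2}\big).\tag{12}$$

To see this, apply (11) to the conditions on $P$. Each twin pair contributes $R^{-3}$. In a group containing a frame-2 point, each non-twin frame-1 point contributes $O((r/R)^3)$. A group consisting of $l\ge2$ frame-1 points contributes $O((r/R)^{3(l-1)})$, and $l-1\ge l/2$. Given $P$, the set $X$ must then contain $m+m_1+m_2$ specified cells.

*Counting configurations.* For each axis we form three kinds of classes.

- A *sheet* consists of all points of one frame with a given coordinate.
- A *thin slab* is a component of the frame-2 points, where two points are joined if their coordinates differ by at most $\rho'$.
- A *thick slab* is a component of the points of both frames, where two points are joined if their coordinates differ by at most $2R+\rho'$.

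Let $f_t$, $g$ and $a$ be the numbers of frame-$t$ sheets, thin slabs and thick slabs, each summed over the three axes. There are boundedly many combinatorial types of configurations. For a fixed type, place first the thick slabs, then the frame-1 sheets and thin slabs within them, and then the frame-2 sheets. The number of configurations of that type is

$$O\big(d^aR^{f_1+g-a}r^{f_2-g}\big).$$

On the plane of a sheet, $h^t$ is a nonzero matrix with zero row and column sums. So each sheet has at least two negative and two positive points. This gives $f_1\le3b/2$, and hence $R^{f_1}(r/R)^{3b/2}\le r^{f_1}$. By (12), the expected number of occurring configurations of the type is at most a constant times

$$(d/R)^a\,(R/r)^g\,r^{f_1+f_2}\cdot p^{m+m_1+m_2}R^{-3m}(r/R)^{3m_1/2}.\tag{13}$$

*Distributing the factors.* Divide each sheet and each slab equally among its negative points. A point receives at most $1/2$ of any class, and at most $1/4$ of a slab that contains two sheets.

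For each axis, a group lies in one thick slab, and its frame-2 points lie in one thin slab. Distinct points of the same frame lie in different sheets for at least one axis. Points of different frames lie in different sheets for all three.

Call a frame-2 single *lone* if it is the only frame-2 point of its group. By the equality of sums, this group contains a negative frame-1 point, which must be a single. We can therefore give each lone single one of the $m_1$ factors $(r/R)^{3/2}$ in (13), and bound the unused ones by one. This yields the following upper bounds.

| Owner | Share of $a$ | Share of $g$ | Share of $f_1+f_2$ | Other factors |
|---|---|---|---|---|
| twin pair | $3/2$ | $3/2$ | $3$ | $pR^{-3}$ |
| frame-1 single | $5/4$ | $0$ | $3/2$ | $p$ |
| frame-2 single, not lone | $5/4$ | $5/4$ | $3/2$ | $p$ |
| lone single | $3/4$ | $3/2$ | $3/2$ | $p(r/R)^{3/2}$ |

The bases $d/R$, $R/r$ and $r$ are at least one. A twin pair thus contributes at most

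$$pd^{3/2}r^{3/2}R^{-3}=s/s_1=o(1).$$

For $r\ge2$, each single contributes at most

$$pd^{5/4}r^{1/4}\le2s/s_3=o(1).$$

For $r=1$ we have $\rho=0$ and $h^2=Ph^1$, so there are no singles. Every configuration has a negative point, and therefore (13) tends to zero for every type. □

**The Full Linear Program.** Problem (2) also admits long tracks, and we must show that optimal plans avoid them. We use Hoffman's bound [8]: for each matrix $W$ there is a constant $H_W$ such that, whenever $\{w\ge0:Ww=b\}$ is nonempty, every $w_0\ge0$ lies within $\ell_1$-distance $H_W\|Ww_0-b\|_1$ of it.

**Theorem 2.** *Let $\dim=3$, $r\mid R\mid d$ and $r\le\sqrt d$, and let $P$ be uniform within blocks of side $R$. Assume (9), which holds in particular if $s\le s^*d^{-\varepsilon}$. Then w.h.p., simultaneously for all predictions $Q$ of resolution $r$, every minimizer $D$ of (2) with cost (3) satisfies*

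$$D^\top\mathbf 1=x,\qquad D\mathbf 1=y.$$

*Moreover, $D_{P(u),u}=1$ for all but at most $sd^{-\varepsilon/2}$ cells $u\in X$.*

*Proof.* Let $H$ bound the Hoffman constants of all $0/1$ matrices with at most $6M$ rows and $M^6$ columns. Since $M$ does not depend on $K$, we may choose $K=1+12HM$. Assume the conclusions of Lemmas 4 and 5, which do not involve $Q$.

Fix $Q$ and let $V$ be the optimal value of (2). Put $T=2M(r-1)$ and let $C'=\min\{C,T\}$ entrywise. We claim that

$$\langle C',D'\rangle\ge V\qquad\text{for all }D'\in\mathcal S.\tag{14}$$

By Lemma 5 and Birkhoff's theorem, $D'$ is a convex combination of bijections $X\to Y$ supported on candidates. Take one of them. On each cluster where it uses an entry with $C>T$, replace it by the true motion. Its $C'$-cost on that cluster was at least $T$, whereas the true motion has $C$-cost at most $M\sqrt3(r-1)\le T$. The result is a feasible plan whose $C$-cost is at most the $C'$-cost of the bijection. This proves (14).

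Now let $D$ be feasible. Write $D=D^0+D^1$, where $D^0$ is the restriction to candidates, and suppose that $\tau=\|D^1\|_1>0$. Each track has six rays, so $D^0$ has residual $6\tau$ in the equality constraints. Hoffman's bound, applied to each cluster, gives $D'\in\mathcal S$ with $\|D'-D^0\|_1\le6H\tau$.

By feasibility, every track in the support of $D^1$ has six lit rays. As it is not a candidate, it satisfies $\|v-P(u)\|_\infty>\rho$. Its cost therefore exceeds $\rho-(r-1)=6HT$. Consequently,

$$\langle C,D\rangle>\langle C',D^0\rangle+6HT\tau\ge\langle C',D'\rangle\ge V.$$

Thus every minimizer lies in $\mathcal S$, and Lemma 5 gives its marginals.

Finally, $D_{P(u),u}=1$ for $u\in X$ unless another cell of $Y$ lies within distance $\rho$ of $P(u)$. The expected number of such $u$ is $O(sr^3p)=O(sd^{-\varepsilon})$. Markov's inequality completes the proof. □

## 4 Optimality and Examples

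We now address objective 3 and then evaluate (4) in two scenarios.

**Limits of Exact Recovery.** Partition $\Omega$ into cubes of side $r$. Let $Q_0(u)$ be the lowest corner of the cube containing $P(u)$. This is a prediction of resolution $r$, independent of $x$.

**Theorem 3.** *Let $d,R,r$ and $P$ be as in Theorem 2. If $s\le d^2$ and $\omega=s/s^*\to\infty$, then every estimator of $(x,y)$ from $(Ax,Ay,Q_0)$ is correct with probability tending to zero.*

*Proof.* It suffices to treat deterministic estimators. Composing $P$ with permutations inside the cubes preserves its law and $Q_0$. So, given $(x,Q_0)$, the set $Y$ is uniform among the sets with the prescribed number $n_j$ of cells in each cube $j$. Passing to subsequences, we distinguish two cases.

*Case 1: $s^*=\min\{s_1,s_2\}$.* Then $\gamma\ge\omega^2$. Since $s^*\ge d^{3/2}$, also $d\lambda^2\ge\omega^2$.

We have $\mathbb E\sum_jn_j^2\le s(1+r^3p)$. Outside an event of probability at most $1/\omega$, the weighted AM–GM inequality gives

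$$\prod_jn_j^{n_j}\le\Big(\sum_jn_j^2/s\Big)^s\le\big(\omega(1+r^3p)\big)^s.$$

Given $Q_0$, each pair $(x,y)$ satisfying this bound has probability at most

$$\binom ns^{-1}\prod_j\binom{r^3}{n_j}^{-1}\le\big(\omega p(r^{-3}+p)\big)^s.$$

Next we count the possible data. A set of size $W\ge s$ has at most $(2eW/s)^s$ multisets of size $s$. The data consist of six such multisets of rays, with $W=d^2$. They are also determined by three multisets of pairs of parallel rays meeting a common block, with $W=d^2R^2$. Hence they take at most $\big((2e)^6(\lambda\Lambda)^{-3}\big)^s$ values.

The estimator returns one pair for each value. Its success probability is therefore at most

$$\frac1\omega+\Big[(2e)^6\,\omega\Big(\frac1\gamma+\frac1{(d\lambda^2)^2}\Big)\Big]^s\longrightarrow0.$$

*Case 2: $s^*=s_3$.* Then $r\ge2$. Consider boxes with two distinct values of each coordinate, where the two values of the third coordinate lie in the same interval of the cube partition. The eight corners split by parity into two *tetrads*. These have the same projections and the same number of cells in each cube.

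Let $Z$ be the number of tetrads contained in $Y$. There are $\binom d2^2d(r-1)$ tetrads, so

$$\mathbb EZ\asymp d^5(r-1)p^4=\omega^4.$$

A tetrad shares one cell with $O(d^2r)$ others and two cells with $O(d)$ others, and any three of its cells determine it. For disjoint tetrads, the events of lying in $Y$ are negatively correlated. Since $p\le1/d$,

$$\operatorname{Var}Z=O(1+d^2rp^3+dp^2)\,\mathbb EZ=O(\mathbb EZ).$$

Let $Z'$ count the tetrads in $Y$ whose opposite tetrad is disjoint from $Y$. Then $\mathbb E(Z-Z')\le4p\,\mathbb EZ$, so $Z'\to\infty$ in probability.

Exchanging one such tetrad for its opposite produces $Z'$ distinct alternatives to $Y$. Each has the same projections and the same conditional probability as $Y$. Even an estimator that is told $x$ thus succeeds with probability at most $\mathbb E[1/(1+Z')]\to0$. □

**Two Scenarios.** We call $s^*$ *critical* in the sense of Theorems 2 and 3. That is, (2) recovers both frames w.h.p. for $s\le s^*d^{-\varepsilon}$, and every estimator fails for $s^*\ll s\le d^2$ with the prediction $Q_0$.

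**Corollary 2.** *Let $\dim=3$, $r\mid R\mid d$ and $r\le\sqrt d$.*

(a) *For uniform $P$, that is $R=d$, the critical sparsity has order*

$$d^{9/5}\ \ (r=1),\qquad d^{7/4}r^{-1/4}\ \ (2\le r\le d^{1/7}),\qquad d^{9/5}r^{-3/5}\ \ (d^{1/7}\le r\le\sqrt d).$$

(b) *Let $P$ be uniform within blocks of side $R\le\sqrt d$ and otherwise unknown, and let $C_{vu}=\|v-u\|_2$. The critical sparsity is*

$$\min\{(dR)^{3/2},\ d^{9/5}R^{-3/5}\}.$$

*It equals $d^{3/2}$ in the static case $R=1$ and attains its largest order, $d^{12/7}$, at $R\asymp d^{1/7}$.*

*Proof.* Part (a) follows by comparing the terms of (4). For (b), take $r=R$. The identity is a prediction of resolution $R$, and $Q_0$ is deterministic, so it carries no information. Finally,

$$s_3\ge d^{7/4}R^{-1/4}=s_1^{1/6}s_2^{5/6}\ge\min\{s_1,s_2\}.\qquad\square$$

## 5 Conclusion

For known uniform motion, the CMS sensor needs no perturbation, and its guarantee extends beyond $s_{\rm crit}$. For uncertain block-random motion in three dimensions, the joint linear program with a Euclidean cost attains the optimal exponent. When the motion is unknown, some motion helps because it separates ghosts from particles, while too much creates false correspondences. The two effects balance at range $d^{1/7}$.

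All results are asymptotic, and we do not claim that the constants in Corollary 1 are optimal. Theorems 2 and 3 match in order when $s_3$ is the smallest term of (4) by a power of $d$. Elsewhere they leave a factor $d^{\varepsilon}$, for arbitrary $\varepsilon>0$. Closing this gap and treating smooth deterministic flows remain open.
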